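# Condition Numbers of Order $1+\kappa/\sqrt{\vartheta+1}$ in a Regularized Barrier Method for Conic Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1

This paper concerns the linear equations that an interior point method must solve in order to find a point satisfying

$$Ax=b,\qquad x\in C. \tag{1}$$

Here $C$ is a convex cone in a Hilbert space, equipped with a self-concordant barrier of parameter $\vartheta$. We write $\omega:=\vartheta+1$, and we assume that Renegar's condition number $\kappa$ of (1) is finite.

Renegar [18] gave a barrier method for (1) which takes $O(\sqrt\omega\log(2\omega\kappa))$ Newton steps. His main theorem states that the operator $S$ of each Newton equation satisfies $\operatorname{relcond}(\sqrt S)=O(\omega\kappa)$. We show that his equations attain this bound, so a better bound requires different equations. We then give a regularized barrier method, with the same bound on the number of Newton steps and the same starting information, for which

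$$\operatorname{relcond}(\sqrt S)\le 1+\frac{18\,\kappa}{\sqrt\omega}.$$

Thus the barrier parameter moves from the numerator to the denominator.

If the norm of the data is known up to a constant factor, a variant of the method reaches relative residual $\epsilon$ with $O(\sqrt\omega\log(2\kappa/\epsilon))$ Newton steps and only $O(\kappa\log(2/\epsilon))$ multiplications by $A$ and $A^T$. The second count does not involve $\vartheta$. When the dimension is unrestricted it is optimal, even for linear equations with no conic constraint.

As in [18], arithmetic is exact and equations involving only the Hessian of the barrier are regarded as easy. The condition numbers we bound are those of the equations involving $A$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal. The results are stated in §§1.7–1.10, and §1.11 compares them with later work.

### 1.2

For a self-adjoint, positive definite, boundedly invertible operator $S$, put

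$$\operatorname{relcond}(\sqrt S):=(\|S\|\,\|S^{-1}\|)^{1/2},\qquad \|y\|_S:=\langle y,Sy\rangle^{1/2}.$$

Suppose the conjugate gradient method (cgm) is started at $0$ on an equation with operator $S$ and solution $y_\infty$. Its $i$-th iterate is the $S$-orthogonal projection of $y_\infty$ onto the $i$-th Krylov space, and (see [2])

$$\|y_i\|_S\le\|y_\infty\|_S,\qquad \|y_i-y_\infty\|_S\le 2e^{-2i/\operatorname{relcond}(\sqrt S)}\|y_\infty\|_S. \tag{2}$$

Running cgm in the inner product $\langle\cdot,S\,\cdot\rangle$ gives the *conjugate residual method*. From an initial point $y_0$, its $i$-th residual has norm $\min_P\|SP(S)(y_\infty-y_0)\|$, where $P$ ranges over polynomials of degree at most $i$ with $P(0)=1$. Both methods apply $S$ once per iteration.

### 1.3

Let $X$ and $Y\neq\{0\}$ be real Hilbert spaces, $A:X\to Y$ a bounded linear operator, and $C\subseteq X$ a closed convex cone with nonempty interior $C^\circ$. Put $\|(A,b)\|:=\max\{\|A\|,\|b\|\}$. Let $\rho$ be the infimum of $\|(\Delta A,\Delta b)\|$ over the perturbations that make (1) inconsistent. We assume $\rho>0$ throughout, and set

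$$\kappa:=\operatorname{relcond}(A,b):=\|(A,b)\|/\rho\ \ge 1.$$

We denote the solution of (1) of least norm by $x^*$.

To homogenize, let $W:=X\times\mathbb R$, $\hat C:=C\times[0,\infty)$ and $\hat A(x,s):=Ax-sb$. Then $\|\hat A\|\le\sqrt2\,\|(A,b)\|$. We use Renegar's characterization of $\rho$ ([17, Theorem 3.5], [18, Theorem 4.1]):

$$\rho=\inf\{\|\bar b\|:\ \text{no }(x,s)\in\hat C^\circ\text{ with }\|x\|+s<1\text{ has }\hat A(x,s)=\bar b\}. \tag{3}$$

It implies

$$\sup\{\langle y,\hat Au\rangle:\ u\in\hat C,\ \|u\|\le1\}\ge\rho\|y\|\qquad\text{for all }y\in Y. \tag{4}$$

To return to $X$ we use the map $\pi(x,s):=x/s$. If $v=(x,s)$ and $v'=(x',s')$ have $s,s'>0$, then $s(\pi(v)-\pi(v'))=(x-x')-(s-s')\pi(v')$. Hence

$$\|\pi(v)-\pi(v')\|\le\frac{\|v-v'\|}{s}\,(1+\|\pi(v')\|). \tag{5}$$

### 1.4

Let $\phi:C^\circ\to\mathbb R$ be a $\vartheta$-self-concordant barrier in the sense of Nesterov and Nemirovskii [14]. That is, $\phi$ is convex and $C^3$, tends to $\infty$ at the boundary of $C$, and satisfies

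$$|\phi'''(x)[h,h,h]|\le2\langle\phi''(x)h,h\rangle^{3/2},\qquad \langle\phi'(x),h\rangle^2\le\vartheta\langle\phi''(x)h,h\rangle.$$

In [18] the role of $\vartheta$ is played by $K^2$. We do not require logarithmic homogeneity or an invertible Hessian. In particular, $C=X$ with $\vartheta=0$ is allowed.

The facts about barriers that we take from [14] involve finitely many vectors at a time, so they hold in Hilbert space by restriction to a subspace. For $x\in C^\circ$ and $u\in C$ we have

$$-\langle\phi'(x),x\rangle\le\vartheta,\qquad \langle\phi''(x)u,u\rangle^{1/2}\le-\langle\phi'(x),u\rangle. \tag{6}$$

Indeed, $\langle\phi'(x),x'-x\rangle\le\vartheta$ for all $x'\in C$ [14, §2.3]. This gives the first inequality, and it shows that $\psi(t):=\phi(x+tu)$ has $\psi'\le0$ on $[0,\infty)$. Self-concordance gives $\psi''(t)\ge a^2/(1+ta)^2$, where $a:=\psi''(0)^{1/2}$. Integration yields $\psi'(0)+a\le0$, which is the second inequality.

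We assume that a point $\check x\in C^\circ$ is known for which

$$\|\check x\|\,\|\phi'(\check x)\|\le\omega. \tag{7}$$

The starting point of [18] minimizes $\phi(x)-12\ln(1-\|x\|^2)$. It satisfies (7) by (6), because there $\phi'(\check x)$ is a negative multiple of $\check x$.

If $\check x\ne0$, we replace $\phi$ by $\phi(t\,\cdot)$ and $\check x$ by $\check x/t$, where $t=\|\check x\|/\sqrt\omega$. If $\check x=0$, then $C=X$ and $\phi'=0$. In either case we may assume $\|\check x\|\le\sqrt\omega$ and $\|\phi'(\check x)\|\le\sqrt\omega$.

We count two kinds of work. A *Newton step* evaluates $\phi'$ and $\phi''$ at one point. A *product* applies $A$ or $A^T$ to one vector. We assume that $(\phi''(x)+tI)^{-1}$ can be applied for $t\ge1$; this is needed $O(1)$ times per Newton step or product. We never project onto $C$.

### 1.5

Put

$$\lambda:=\sqrt{2\omega},\qquad F(x,s):=\phi(x)-\omega\ln s,\qquad \Phi(w):=F(w)+\tfrac12\|w\|^2.$$

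Then $F$ is a $\lambda^2$-self-concordant barrier for $\hat C$, so (6) holds for $F$ with $\lambda^2$ in place of $\vartheta$. The point $w_0:=(\check x,\sqrt\omega)$ satisfies

$$\|w_0\|\le\lambda,\qquad\|F'(w_0)\|\le\lambda,\qquad\|\hat Aw_0\|\le2\sqrt\omega\,\|(A,b)\|. \tag{8}$$

For $w\in\hat C^\circ$ let $H_w:=\Phi''(w)\succeq I$. Define the local norms $\|d\|_w:=\langle d,H_wd\rangle^{1/2}$ and $\|e\|_w^*:=\langle e,H_w^{-1}e\rangle^{1/2}$. Fix the constants

$$\theta:=\tfrac1{10},\qquad\eta:=\tfrac1{80}.$$

A *state* is a triple $(w,g,y)\in\hat C^\circ\times W\times Y$ with

$$\|\Phi'(w)-g\|_w^*\le\eta. \tag{9}$$

Given a scale $\delta>0$ and a target $\beta\in Y$, put $B:=\hat A/\delta$. The *residual* of the state is

$$r=(p,q):=(g-B^Ty,\ \ y+Bw-\beta). \tag{10}$$

The equations $g=\Phi'(w)$ and $r=0$ say that $w$ minimizes $\Phi(w)+\frac12\|Bw-\beta\|^2$. We ask for much less, and call a state *centered* if

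$$\|r\|\le\lambda.$$

This tolerance is of order $\sqrt\omega$ and is measured in the original norm. The paper rests on two facts: heavily regularized Newton steps reach it quickly, and it suffices for solving (1).

Strongly monotone equations of this form, with the functional "barrier plus $\frac12\|\cdot\|^2$", are used by Cummins, Santamaria and O'Donoghue [5] to define a central path. Parts (i) and (iii) of our Proposition 3.1 are inexact counterparts of their norm identity and of their lower bound on the homogenizing variable.

### 1.6

The method maintains a state, a scale $\delta$, and a point $v_k\in w_0+\hat C$. It begins with

$$k=0,\qquad v_0=w_0,\qquad(w,g,y)=(w_0,\Phi'(w_0),0),\qquad\delta=\delta_0:=\frac{\|\hat A^T\hat Aw_0\|}{\|\hat Aw_0\|}.$$

If ever $\hat Av_k=0$, including at $k=0$, the method stops and we put $v_j:=v_k$ for $j>k$. Otherwise it repeats the following *stage*.

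1. Set $B:=\hat A/\delta$ and $\beta:=-4\lambda\,\hat Av_k/\|\hat Av_k\|$.
2. Starting from the current state, take the Newton steps of §2 until the state is centered.
3. If $\|Bw-\beta\|\le2\lambda$, the stage *succeeds*. Put
$$v_{k+1}:=v_k+\frac{\|\hat Av_k\|}{4\lambda\delta}\,w \tag{11}$$
and increase $k$ by one. Otherwise the stage *fails*, and both $\delta$ and $y$ are halved.

The outputs are the points $\xi_k:=\pi(v_k)$. The update (11) is classical iterative refinement, with each correction taken from the cone. Neither $\rho$ nor $\|A\|$ needs to be known.

Each Newton step approximately solves two equations in $Y$, both with the operator

$$S:=(1+\lambda)I+B(H_w+\lambda I)^{-1}B^T. \tag{12}$$

Shifts of this kind go back to Rockafellar's proximal method of multipliers [19] and are familiar in interior point methods [8, 12, 16]. What we show is that they can be as large as $\lambda$ without increasing the order of the bound on the number of steps.

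### 1.7

The following is our main result.

**Theorem 1.1** *Under the assumptions of §§1.3–1.4, the method of §1.6 has the following properties.*

*(a) Every operator (12) that it encounters satisfies*
$$\operatorname{relcond}(\sqrt S)\le1+\frac{18\,\kappa}{\sqrt\omega}.$$

*(b) For $k\ge1$, it produces $\xi_k$ within $O(\sqrt\omega\,(k+\log2\kappa))$ Newton steps and $O(\kappa k+\sqrt\omega\,(k+\log2\kappa))$ products.*

*(c) Each $\xi_k$ lies in $C^\circ$ and satisfies $\|A\xi_k-b\|\le2^{1-k}\|(A,b)\|$.*

*(d) The points $\xi_k$ converge to a point $\xi_\infty\in C^\circ$ with $A\xi_\infty=b$, and*
$$\frac{\|\xi_k-\xi_\infty\|}{1+\|\xi_\infty\|}=O(2^{-k}\kappa),\qquad\|\xi_\infty\|=O(1+\|x^*\|).$$

**Proof:** See §3. □

Part (a) is to be compared with the bound $O(\omega\kappa)$ of [18, Corollary 1.3].

A $\vartheta$-self-concordant barrier also has every larger parameter. The theorem therefore holds for any chosen $\omega\ge\vartheta+1$, and one can obtain still smaller condition numbers at the price of more steps.

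### 1.8

In [18] the Newton steps stop after a number that does not depend on the accuracy sought. One further linear equation then yields an exact solution. The same can be done here. Define

$$G:=F''(w_0)+\lambda^2I,\qquad T:=\hat AG^{-1}\hat A^T.$$

**Theorem 1.2** *Under the same assumptions, $\operatorname{relcond}(\sqrt T)\le2\kappa$.*

*Suppose $2^k\ge8\omega\kappa$. Let $y_0=0,y_1,\dots$ be the cgm iterates for $Ty=-\hat Av_k$, and let $y_\infty$ be the solution. Then the points*
$$\hat\xi_i:=\pi(v_k+G^{-1}\hat A^Ty_i),\qquad0\le i\le\infty,$$
*are well defined and lie in $C^\circ$. Moreover,*
$$A\hat\xi_\infty=b,\qquad\frac{\|\hat\xi_i-\hat\xi_\infty\|}{1+\|\hat\xi_\infty\|}\le2e^{-i/\kappa},\qquad\|\hat\xi_\infty\|=O(1+\|x^*\|).$$

**Proof:** See §4. □

In [18, Corollary 1.7 and Theorem 1.8], the bounds on the condition number, on the number of cgm iterations and on the norm of the solution each carry an additional factor $\omega$.

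### 1.9

When $\kappa$ is smaller than $\sqrt\omega$, even one product per Newton step is more than necessary. The excess can be removed by sharing products among several steps.

**Theorem 1.3** *Assume in addition that a number $\Lambda\ge\|(A,b)\|$ is known. Step 2 of the method can be modified so that Theorems 1.1 and 1.2 remain true and, for $k\ge1$, the point $\xi_k$ is produced within $O(k\Lambda/\rho)$ products. If $\Lambda=O(\|(A,b)\|)$, this is $O(\kappa k)$.*

**Proof:** See §5. □

The table compares the results for computing a point of $C^\circ$ within relative distance $\epsilon$ of an exact solution. The last column combines Theorems 1.1–1.3. Only its product count needs the estimate $\Lambda=O(\|(A,b)\|)$.

| | Renegar [18] | This paper |
|---|---|---|
| Newton steps | $O(\sqrt\omega\log 2\omega\kappa)$ | $O(\sqrt\omega\log2\omega\kappa)$ |
| $\operatorname{relcond}(\sqrt{\cdot}\,)$, Newton equations | $O(\omega\kappa)$ | $\le1+18\kappa/\sqrt\omega$ |
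| $\operatorname{relcond}(\sqrt{\cdot}\,)$, final equation | $O(\omega\kappa)$ | $\le2\kappa$ |
| Products | $O(\omega^{3/2}\kappa\log2\omega\,\log2\omega\kappa+\omega\kappa\log\frac{2\omega}\epsilon)$ | $O(\kappa\log\frac{2\omega\kappa}\epsilon)$ |
| Norm of the solution | $O(\omega(1+\lVert x^*\rVert))$ | $O(1+\lVert x^*\rVert)$ |

The count $O(\kappa k)$ in Theorem 1.3 is optimal. We use the lower bound of Dereziński, Epperly and Meyer [6], in the form given by Shamir [20, Theorem 1]. Let $\kappa_0$ and $1/\epsilon$ exceed universal constants, and let the dimension be unrestricted. Then any algorithm, even a randomized one, which accesses $A$ only through products and achieves $\|Ax-b\|\le\epsilon\|b\|$ with probability $2/3$ needs $\Omega(\kappa_0\log(1/\epsilon))$ products. This holds already for symmetric $A$ with spectrum in $[-\kappa_0,-1]\cup[1,\kappa_0]$.

Scale $b$ so that $\|b\|=\kappa_0$. Such an instance is then a system (1) with $C=X$, $\|(A,b)\|=\|b\|$ and $\kappa\le\kappa_0$. Appending nonnegative variables with zero columns gives hard instances with any number of inequalities.

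It follows that Theorem 1.1(a) is also optimal, in a restricted sense. Consider a method with the guarantee (c) and the step count in (b), which spends $O(\operatorname{relcond}(\sqrt S))$ products per step. Taking $k\ge\log 2\kappa$ large shows that its worst-case condition number is $\Omega(1+\kappa/\sqrt\omega)$. We make no claim that the number of Newton steps is optimal.

### 1.10

No sharper analysis of the equations of [18] could give these results. For the nonnegative orthant, those equations are built from the functional

$$f(x,s):=-12\Big[\sum_j\ln x_j+\ln(1-\|x\|^2)+\ln s+\ln(1-s)\Big].$$

Let $z'$ minimize $f$ on the nullspace of $\hat A$, and put $T':=\hat Af''(z')^{-1}\hat A^T$. This is the operator of [18, Corollary 1.7] at $z'$.

It is also the limit of the Newton operators of [18, Corollary 1.3] along the central trajectory. Indeed, the homotopy variable $t$ of [18] tends to $0$, the remaining variables tend to $z'$ by [18, Theorem 1.9], and $t$ contributes to the operator only a rank-one term of order $t^2$.

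**Proposition 1.4** *For every $n\ge42$ and $0<\gamma\le1$ there is a system (1) with $C=\mathbb R^{n+3}_+$, $Y=\mathbb R^3$ and $\kappa=\Theta(1/\gamma)$ for which*
$$\operatorname{relcond}(\sqrt{T'})=\Omega(n\kappa).$$

**Proof:** See §6. □

### 1.11

The closest sequel to [18] is the paper of Peña and Renegar [15]. For another reformulation they obtain uniformly bounded condition numbers, and they also compute backward-approximate solutions of arbitrary systems, which we do not consider. We know of no earlier barrier method for (1) which combines the usual square-root step count with a condition number bound of order $\kappa$ or smaller.

First-order methods access the cone in other ways. The algorithm of Epelman and Freund [7] optimizes linear functionals over a section of the cone, and its iteration bound is essentially quadratic in $\kappa$. When projections are available, restarted methods converge at a rate linear in an error-bound condition number [1, 13]. We therefore do not regard a product count of order $\kappa\log(1/\epsilon)$ as new by itself. However, computing each projection by a barrier method gives a bound of order $\kappa\sqrt\omega$ on the number of Newton steps, up to logarithms.

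Theorem 1.3 attains the first-order count of products and the interior point count of Newton steps in the same run. Separating two costs in this way is in the spirit of Lan's gradient sliding [10]. Barriers have also been combined with operator splitting for optimization problems, by Valkonen [21] and by Lin, Ma, Ye and Zhang [11]. The bound in [11] is of order $\epsilon^{-1}\log\epsilon^{-1}$.

## 2 The Newton Step

### 2.1

In this section $B$ and $\beta$ are fixed. Given a state $(w,g,y)$, write $H:=H_w$ and $e:=\Phi'(w)-g$, so that $\|e\|_w^*\le\eta$. To *move by* $d=(d_w,d_y)$ is to pass to

$$w_+:=w+d_w,\qquad g_+:=\Phi'(w)+Hd_w,\qquad y_+:=y+d_y. \tag{13}$$

If $\ell:=\|d_w\|_w\le\theta$, the new triple is again a state. To see this, note that $\Phi$ is self-concordant. By [14, Theorem 2.1.1], $w_+\in\hat C^\circ$ and

$$(1-t\ell)^2H\preceq H_{w+td_w}\preceq(1-t\ell)^{-2}H\qquad(0\le t\le1).$$

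Integrating in $t$ gives $\|\Phi'(w_+)-g_+\|_w^*\le\ell^2/(1-\ell)$. Hence

$$\|\Phi'(w_+)-g_+\|_{w_+}^*\le\frac{\ell^2}{(1-\ell)^2}\le\frac1{81}<\eta.$$

Define

$$Jd:=(Hd_w-B^Td_y,\ Bd_w+d_y),\qquad|d|^2:=\langle d,Jd\rangle=\|d_w\|_w^2+\|d_y\|^2\ge\|d\|^2.$$

The residual (10) is an affine function of the triple. The move therefore changes it by exactly

$$D:=(e,0)+Jd,\qquad\text{and}\qquad\langle d,D\rangle\ge|d|^2-\eta|d|. \tag{14}$$

### 2.2

The Newton equations will be solved to the accuracy provided by the following lemma.

**Lemma 2.1** *Given $a\in W\times Y$, one can compute a vector $d$ such that $E:=a+(J+\lambda I)d$ satisfies*
$$\|E\|\le\tfrac18\|Bd_w+d_y\|.$$
*The computation applies the conjugate residual method to one equation with the operator (12), and uses $O(1+\|B\|/\lambda)$ products. Moreover, $\operatorname{relcond}(\sqrt S)\le1+\|B\|/\lambda$.*

**Proof:** See Subsection 2.3. □

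The Newton step is defined as follows.

1. Apply the lemma with $a=(e,0)$ to obtain a corrector $d^0$.
2. Apply the lemma with $a=r$ to obtain a predictor $d^1$.
3. Move by $d:=d^0+\alpha d^1$, where $\alpha$ is the largest number in $(0,1]$ for which $|d|\le\theta$.

Finding $\alpha$ requires only the solution of a scalar quadratic equation.

**Proposition 2.2** *The Newton step is well defined. If $\|r\|>\lambda$, it decreases $\|r\|^2$ by at least $\lambda/200$. Consequently, a state with $\|r\|\le17\lambda$ becomes centered within $O(\lambda)$ Newton steps and $O(\lambda+\|B\|)$ products.*

**Proof:** Put $D^0:=(e,0)+Jd^0$ and $D^1:=Jd^1$. The errors in the two applications of Lemma 2.1 are

$$E^0=D^0+\lambda d^0,\qquad E^1=r+D^1+\lambda d^1.$$

The $Y$-component of $D^j$ is $Bd_w^j+d_y^j$, so $\|E^j\|\le\frac18\|D^j\|$ for $j=0,1$.

Take the inner product of the equation for $E^0$ with $D^0$, and use (14). This gives

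$$\tfrac78\|D^0\|^2+\lambda(|d^0|^2-\eta|d^0|)\le0.$$

Hence $|d^0|\le\eta<\theta$, so $\alpha$ exists. The same inequality gives $\|D^0\|^2\le\lambda\eta^2$.

The move changes the residual by $D=D^0+\alpha D^1$. With $E:=E^0+\alpha E^1$ we have

$$\alpha r=E-D-\lambda d,\qquad\|E\|\le\tfrac18(\|D^0\|+\|D-D^0\|)\le\tfrac18\|D\|+\tfrac14\|D^0\|. \tag{15}$$

In particular, $\langle E,D\rangle\le\frac14\|D\|^2+\frac18\lambda\eta^2$. Also, (14) gives $2\langle d,D\rangle\ge|d|^2-\eta^2$. Therefore

$$\begin{aligned}\alpha\,(\|r\|^2-\|r+D\|^2)&=(2-\alpha)\|D\|^2+2\lambda\langle d,D\rangle-2\langle E,D\rangle\\&\ge\tfrac12\|D\|^2+\lambda|d|^2-\tfrac54\lambda\eta^2.\end{aligned} \tag{16}$$

If $\alpha<1$, then $|d|=\theta$, and the right side of (16) is at least $\lambda/200$.

If $\alpha=1$, then (15) gives

$$\lambda<\|r\|\le\tfrac98\|D\|+\lambda\theta+\tfrac14\eta\sqrt\lambda.$$

Since $\lambda\ge1$, this forces $\|D\|\ge\lambda/2$, and again the right side of (16) is at least $\lambda/200$.

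As $0<\alpha\le1$, the asserted decrease follows. From $\|r\|\le17\lambda$ there are thus at most $200\cdot17^2\lambda$ steps, each using $O(1+\|B\|/\lambda)$ products. □

### 2.3

The stopping rule below compares the error with the distance travelled from the initial point. This avoids a logarithmic factor. Carmon, Hausler, Jambulapati, Jin and Sidford [3] use conjugate residuals with a rule of this type in Monteiro–Svaiter acceleration.

**Proof of Lemma 2.1:** Since $H\succeq I$,

$$(1+\lambda)I\preceq S\preceq\Big(1+\lambda+\frac{\|B\|^2}{1+\lambda}\Big)I.$$

This proves the bound on $\operatorname{relcond}(\sqrt S)$. It also gives $\|S\|/\lambda\le2+\|B\|^2/\lambda^2$.

Write $a=(a_w,a_y)$. For any $d_y$, put $d_w:=(H+\lambda I)^{-1}(B^Td_y-a_w)$. Then $E=(0,E_y)$, where $E_y$ is the residual at $d_y$ of the equation

$$Sd_y=B(H+\lambda I)^{-1}a_w-a_y.$$

Apply the conjugate residual method to this equation, starting at $-a_y/\lambda$. Let $u:=d_y+a_y/\lambda$ be the displacement of the current iterate, and stop as soon as

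$$\|E_y\|\le\tfrac19\lambda\|u\|. \tag{17}$$

Since $Bd_w+d_y=E_y-\lambda u$, the test (17) implies $\|Bd_w+d_y\|\ge8\|E\|$, as required.

It remains to count iterations. Let $u_\infty$ be the displacement of the exact solution, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. The identity

$$tP(t)=\frac{\|S\|}{2(i+1)^2}\Big(1-\mathsf T_{i+1}\big(1-2t/\|S\|\big)\Big)$$

defines a polynomial $P$ of degree $i$. It has $P(0)=1$, because $\mathsf T_{i+1}'(1)=(i+1)^2$, and it satisfies $|tP(t)|\le\|S\|/(i+1)^2$ on $[0,\|S\|]$. Thus after $i$ iterations,

$$\|E_y\|\le\frac{\|S\|\,\|u_\infty\|}{(i+1)^2}\le\frac{\|S\|}{(i+1)^2}\Big(\|u\|+\frac{\|E_y\|}\lambda\Big).$$

The second inequality uses $E_y=S(u-u_\infty)$ and $S\succeq\lambda I$. Once $(i+1)^2\ge10\|S\|/\lambda$, this implies (17). Hence $O(1+\|B\|/\lambda)$ iterations suffice. □

## 3 Proof of Theorem 1.1

### 3.1

The next proposition connects centered states with the system (1).

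**Proposition 3.1** *Let $\delta>0$ and $\|\beta\|=4\lambda$. Let $(w,g,y)$ be a centered state, with $w=(x,s)$. Then:*

*(i) $\|(w,y)\|\le7\lambda$;*

*(ii) if $\delta\le\rho/9$, then $\|Bw-\beta\|\le2\lambda$;*

*(iii) $\|w\|\le252\,(1+\|x^*\|)\,s$.*

**Proof:** See Subsection 3.2. □

**Proof of Theorem 1.1:** We may assume $\hat Aw_0\ne0$. For the unit vector $\bar y:=\hat Aw_0/\|\hat Aw_0\|$ we have $\delta_0=\|\hat A^T\bar y\|$. By (4) and (8),

$$\rho\le\delta_0\le\|\hat A\|,\qquad\|\hat Aw_0\|=\langle\hat A^T\bar y,w_0\rangle\le\delta_0\lambda.$$

We first check that every stage begins with $\|r\|\le17\lambda$.

- In the first stage, $\|p\|=\|\Phi'(w_0)\|\le2\lambda$ and $\|q\|\le\|Bw_0\|+4\lambda\le5\lambda$.
- After a success only $\beta$ changes, by at most $8\lambda$. Hence $\|r\|\le9\lambda$.
- After a failure, $B$ is doubled and $y$ is halved. In terms of the old quantities, the new residual is $(p,\ 2q+\beta-\frac32y)$. By Proposition 3.1(i), its norm is at most $(2+4+10.5)\lambda$.

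By Proposition 2.2, each stage therefore ends within $O(\lambda)$ Newton steps and $O(\lambda+\|B\|)$ products.

By Proposition 3.1(ii), a stage can fail only if $\delta>\rho/9$. Hence, throughout the run,

$$\delta\ge\rho/18,\qquad\|B\|\le18\sqrt2\,\kappa. \tag{18}$$

Part (a) now follows from Lemma 2.1, since $\lambda=\sqrt{2\omega}$.

There are at most $\log_2(18\delta_0/\rho)=O(\log2\kappa)$ failed stages. The values of $\|B\|$ in these stages double from one to the next, so by (18) their sum is $O(\kappa)$. Adding the cost of $k$ successful stages proves (b).

At a success, (11) and the definition of $\beta$ give

$$\hat Av_{k+1}=\frac{\|\hat Av_k\|}{4\lambda}\,(Bw-\beta).$$

Thus $\|\hat Av_{k+1}\|\le\frac12\|\hat Av_k\|$, and by (8),

$$\|\hat Av_k\|\le2^{1-k}\sqrt\omega\,\|(A,b)\|. \tag{19}$$

Write $v_k=(x_k,s_k)$. Since $v_k\in w_0+\hat C$, we have $x_k\in C^\circ$ and $s_k\ge\sqrt\omega$. Dividing (19) by $s_k$ proves (c).

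By (11), (18) and Proposition 3.1(i),

$$\|v_{k+1}-v_k\|\le\frac{7\|\hat Av_k\|}{4\delta}\le\frac{63\,\|\hat Av_k\|}{2\rho}.$$

Hence $v_k$ converges to a point $v_\infty\in w_0+\hat C\subseteq\hat C^\circ$ with $\hat Av_\infty=0$, and

$$\|v_k-v_\infty\|\le126\cdot2^{-k}\sqrt\omega\,\kappa.$$

With $\xi_\infty:=\pi(v_\infty)$, the error bound in (d) follows from (5).

Finally, $v_k$ is a positive linear combination of $w_0$ and of points satisfying Proposition 3.1(iii). The point $w_0$ satisfies that inequality too. By the triangle inequality,

$$\|v_k\|\le252\,(1+\|x^*\|)\,s_k. \tag{20}$$

Letting $k\to\infty$ completes the proof of (d). □

### 3.2

**Proof of Proposition 3.1:** We first extract an element of the dual cone from $g$. Put

$$h:=H_w^{-1}(g-\Phi'(w)),\qquad\zeta:=-F'(w)-F''(w)h.$$

By (9), $\langle F''(w)h,h\rangle+\|h\|^2\le\eta^2$. For $u\in\hat C$, the Cauchy–Schwarz inequality and (6) give $|\langle F''(w)h,u\rangle|\le\eta\langle-F'(w),u\rangle$.

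Write $u=(u_x,u_s)$. By (6) applied to $\phi$, we have $\langle-F'(w),u\rangle\ge\omega u_s/s$. By (6) applied to $F$, we have $\langle-F'(w),w\rangle\le\lambda^2$. Consequently,

$$\langle\zeta,w\rangle\le2\lambda^2,\qquad\langle\zeta,u\rangle\ge\frac{\lambda^2u_s}{4s}\ge0\quad\text{for all }u\in\hat C. \tag{21}$$

Since $g=w+h-\zeta$, the definition (10) can be written as

$$w-\zeta-B^Ty=\tilde p,\qquad y+Bw=\beta+q, \tag{22}$$

where $\tilde p:=p-h$ and $\|(\tilde p,q)\|\le\lambda+\eta\le2\lambda$.

Take the inner product of the first equation with $w$, of the second with $y$, and add. The terms containing $B$ cancel, leaving

$$\|(w,y)\|^2=\langle\zeta,w\rangle+\langle\tilde p,w\rangle+\langle\beta+q,y\rangle\le2\lambda^2+6\lambda\|(w,y)\|.$$

This proves (i).

The first equation in (22) now gives

$$\langle y,Bu\rangle+\langle\zeta,u\rangle=\langle w-\tilde p,u\rangle\le9\lambda\|u\|\qquad\text{for all }u\in\hat C. \tag{23}$$

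Dropping the nonnegative term $\langle\zeta,u\rangle$ and using (4), we obtain $\rho\|y\|\le9\lambda\delta$. If $\delta\le\rho/9$, then $\|y\|\le\lambda$, and so $\|Bw-\beta\|=\|q-y\|\le2\lambda$. This proves (ii).

Now take $u=(x^*,1)$ in (23). Since $Bu=0$, (21) gives $\lambda^2/(4s)\le9\lambda(1+\|x^*\|)$. That is, $\lambda\le36(1+\|x^*\|)s$. Together with (i), this proves (iii). □

## 4 Proof of Theorem 1.2

**Proof of Theorem 1.2:** For $u\in\hat C$, (6) and (8) give

$$\|u\|_G^2\le\langle F'(w_0),u\rangle^2+\lambda^2\|u\|^2\le2\lambda^2\|u\|^2.$$

Since $\langle y,\hat Au\rangle\le\langle y,Ty\rangle^{1/2}\|u\|_G$, inequality (4) bounds $T$ from below. The relation $G\succeq\lambda^2I$ bounds it from above. We obtain

$$\frac{\rho^2}{2\lambda^2}\,I\preceq T\preceq\frac{\|\hat A\|^2}{\lambda^2}\,I.$$

Hence $\operatorname{relcond}(\sqrt T)\le\sqrt2\,\|\hat A\|/\rho\le2\kappa$.

Put $d_i:=G^{-1}\hat A^Ty_i$, so that $\|d_i\|_G=\|y_i\|_T$. By (19) and the assumption on $k$,

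$$\|d_\infty\|_G=\langle\hat Av_k,T^{-1}\hat Av_k\rangle^{1/2}\le\frac{\sqrt2\,\lambda\,\|\hat Av_k\|}{\rho}\le4\omega\kappa\,2^{-k}\le\tfrac12.$$

Thus (2) gives

$$\|d_i\|_G\le\tfrac12,\qquad\|d_i-d_\infty\|_G\le e^{-i/\kappa}.$$

Now $G\succeq H_{w_0}\succeq I$, so $\|d_i\|\le\|d_i\|_{w_0}\le\frac12$. Therefore $w_0+d_i\in\hat C^\circ$. Since $v_k-w_0\in\hat C$, also $v_k+d_i\in\hat C^\circ$, and the last coordinate of this point is at least $s_k-\frac12\ge s_k/2\ge\frac12$.

The error bound now follows from (5), and the norm bound from (20). Finally, $\hat A(v_k+d_\infty)=\hat Av_k+Ty_\infty=0$, so $A\hat\xi_\infty=b$. □

## 5 Proof of Theorem 1.3

### 5.1

We use a second centering procedure for the stages in which $B$ is small.

**Proposition 5.1** *Suppose a number $L$ is known with $\max\{1,\|B\|\}\le L\le\lambda$. Then a state with $\|r\|\le17\lambda$ can be turned into a centered state with $O(\lambda)$ Newton steps and $O(L)$ products. No equation involving $A$ is solved.*

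**Proof:** See Subsection 5.2. □

**Proof of Theorem 1.3:** In each stage put $L:=\sqrt2\,\Lambda/\delta$. Then $L\ge\|B\|\ge1$, because $\delta\le\delta_0\le\|\hat A\|$. Center the state by Proposition 5.1 if $L\le\lambda$, and by Proposition 2.2 otherwise. In both cases the stage uses $O(\lambda)$ Newton steps and $O(L)$ products. Its number of products is also still $O(\lambda+\|B\|)$.

Apart from these costs and Lemma 2.1, the arguments of §§3–4 use only the fact that step 2 returns a centered state. They therefore remain valid.

By (18), $L=O(\Lambda/\rho)$ in every stage. The values of $L$ in the failed stages double from one to the next, so their sum is $O(\Lambda/\rho)$. The first $k$ successful stages contribute $O(k\Lambda/\rho)$. □

### 5.2

The procedure is a relaxed form of the Chambolle–Pock iteration [4], analyzed in the metric introduced by He and Yuan [9]. We replace its proximal step by a sequence of short Newton steps. A single sequence may be long, but a long sequence forces a large decrease in the residual.

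**Proof of Proposition 5.1:** While $\|r\|>\lambda$, perform the following *round*. Let $r=(p,q)$ be the residual at the start of the round; it is held fixed during the round.

For $i=1,2,\dots$, let $H$ and $e$ be those of the current state, and move by $(d_i,0)$, where

$$d_i:=-(H+2LI)^{-1}(e+\alpha_ip).$$

Here $\alpha_i$ is the largest number in $(0,\frac12]$ for which $\ell_i:=\|d_i\|_w\le\theta$, the norm being taken at the current point $w$. Stop at the first $n$ for which $\alpha:=\alpha_1+\dots+\alpha_n\ge\frac12$. Then $\frac12\le\alpha\le1$.

Since $\|d_i\|_w\le\|e+\alpha_ip\|_w^*\le\eta+\alpha_i\|p\|$, the numbers $\alpha_i$ exist and are bounded away from zero. Hence $n$ is finite. These $n$ Newton steps use no products.

Let $\Delta w$ and $\Delta g$ be the total changes in $w$ and $g$. End the round by adding to $y$ the vector

$$\Delta y:=-\frac{\alpha q+2B\Delta w}{1+2L},$$

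leaving $w$ and $g$ unchanged. The result is a state. Over the round the residual changes by

$$D:=(\Delta g-B^T\Delta y,\ \Delta y+B\Delta w).$$

The round, including the update of the residual, uses two products.

*The Newton steps.* By (13), step $i$ changes $g$ by

$$g_i:=e+Hd_i=-\alpha_ip-2Ld_i.$$

Hence $\Delta g=-\alpha p-2L\Delta w$. By the Cauchy–Schwarz inequality, $\sum_i\|d_i\|^2/\alpha_i\ge\|\Delta w\|^2/\alpha$. Thus

$$\sum_i\frac{\langle g_i,d_i\rangle}{\alpha_i}=-\langle p,\Delta w\rangle-2L\sum_i\frac{\|d_i\|^2}{\alpha_i}\le\frac{\langle\Delta g,\Delta w\rangle}\alpha.$$

On the other hand, $\langle g_i,d_i\rangle\ge\ell_i^2-\eta\ell_i$. If $\ell_i=\theta$, this is at least $\ell_i^2/2$. If $\ell_i<\theta$, then $\alpha_i=\frac12$, so $i=n$, and we use the lower bound $(\ell_i^2-\eta^2)/2$. With $\sigma:=\sum_i\ell_i$, it follows that

$$\frac2\alpha\langle\Delta g,\Delta w\rangle\ge\sum_i\frac{\ell_i^2}{\alpha_i}-2\eta^2\ge\sigma^2-2\eta^2. \tag{24}$$

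We also have $\|\Delta w\|\le\sigma$ and $(n-1)\theta\le\sigma$.

*The decrease in a round.* Let $\Delta z:=(\Delta w,\Delta y)$, and define

$$M:=\begin{pmatrix}2LI&B^T\\B&2LI\end{pmatrix},\qquad\mathcal E(r):=\langle r,M^{-1}r\rangle.$$

Then $LI\preceq M\preceq3LI$. The formulas for $\Delta g$ and $\Delta y$ say exactly that

$$\alpha r+D+M\Delta z=0. \tag{25}$$

Put $Q:=\|D\|^2/(3L)+\sigma^2+\|\Delta y\|^2$. Since $\langle\Delta z,D\rangle=\langle\Delta g,\Delta w\rangle+\|\Delta y\|^2$, relations (24) and (25) give

$$\mathcal E(r)-\mathcal E(r+D)=\Big(\frac2\alpha-1\Big)\mathcal E(D)+\frac2\alpha\langle\Delta z,D\rangle\ge Q-2\eta^2.$$

Using (25) again, together with $L\ge1$ and $\|\Delta z\|^2\le Q$, we find

$$\frac\lambda2\le\alpha\|r\|\le\|D\|+3L\|\Delta z\|\le(\sqrt{3L}+3L)\sqrt Q\le5L\sqrt Q.$$

Because $L\le\lambda$, this yields

$$\sqrt Q\ge\frac\lambda{10L}\ge\theta. \tag{26}$$

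In particular $2\eta^2\le Q/2$, so the round decreases $\mathcal E$ by at least $Q/2$.

*The totals.* Initially $\mathcal E(r)\le(17\lambda)^2/L$. Hence the sum of $Q$ over all rounds is $O(\lambda^2/L)$. By (26), each round has $Q\ge\lambda^2/(100L^2)$, so there are $O(L)$ rounds and $O(L)$ products.

By (26) once more, the number of Newton steps in a round satisfies

$$n\le1+\frac\sigma\theta\le20\sqrt Q\le\frac{200L}{\lambda}\,Q.$$

Summing over the rounds gives $O(\lambda)$ Newton steps. □

## 6 Proof of Proposition 1.4

**Proof of Proposition 1.4:** Write $x=(x_1,\dots,x_n,a,c_1,c_2)$, and define

$$Ax:=\Big(\frac1{\sqrt n}\sum_{j=1}^nx_j+c_1+c_2-a,\ \ \gamma(c_1-c_2),\ \ a\Big),\qquad b:=(0,0,1).$$

Then $1\le\|(A,b)\|\le3$. Let $e_1,e_2,e_3$ be the standard basis of $Y$. Taking $y=e_2$ in (4) gives $\rho\le\sqrt2\,\gamma$.

Conversely, if $\|\bar b\|\le1$, the positive numbers

$$x_j=\frac{2+\bar b_1}{\sqrt n},\quad c_1=\frac{2+\bar b_2}\gamma,\quad c_2=\frac2\gamma,\quad a=c_1+c_2+2,\quad s=a-\bar b_3$$

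satisfy $\hat A(x,s)=\bar b$ and $\|x\|+s=O(1/\gamma)$. By scaling and (3), $\rho=\Omega(\gamma)$. Hence $\kappa=\Theta(1/\gamma)$.

Now let $(x,s)=z'$. The minimizer is unique, so by symmetry $x_1=\dots=x_n=U/\sqrt n$ for some $U>0$. The constraints give $c_1=c_2=:c$ and $s=a=U+2c$.

Put $\tau:=2/(1-\|x\|^2)$, and let $\mu$ be the multiplier of the first constraint in the minimization of $f/12$. After the other two multipliers are eliminated, the optimality conditions read

$$\mu=\frac nU-\tau U,\qquad\mu=\frac1c-\tau c,\qquad\mu=\tau a-\frac2a+\frac1{1-a}. \tag{27}$$

Add the first and third equations. Since $U<a<1$, we get $2\mu\ge(n-2)/U\ge n-2$. The second equation then gives

$$c\le\frac2{n-2}\le\frac1{20}.$$

Next we show that $s$ stays away from $0$ and $1$. Since $2U^2\le U^2+a^2<1$, we have $s=U+2c<0.9$. Suppose that $a\le\frac14$. Then $\|x\|^2=U^2+2c^2+a^2\le2a^2\le\frac18$, so $\tau\le\frac{16}7$. The first and third equations in (27) would give

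$$n\le\frac nU\le\tau(U+a)+\frac1{1-a}<3,$$

which is false. Hence $\frac14<s<0.9$.

The Hessian $f''(z')$ is block diagonal with respect to $x$ and $s$. Its $s$-entry is $12(s^{-2}+(1-s)^{-2})=O(1)$. Its $x$-block dominates the diagonal Hessian of the logarithmic terms. Therefore

$$\langle e_3,T'e_3\rangle=\Omega(1),\qquad\langle e_2,T'e_2\rangle\le\frac{\gamma^2c^2}6=O\Big(\frac{\gamma^2}{n^2}\Big).$$

It follows that $\operatorname{relcond}(\sqrt{T'})=\Omega(n/\gamma)=\Omega(n\kappa)$. □
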